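# Smoothed Analysis of the k-max Algorithm: Polynomial for Two Groups, Exponential in √k from Worst-Case Starts

Claude

*Autonomous unpublished manuscript*

The k-max algorithm of Wang, Wang, Long and Miao summarizes a user-item matrix by $k$ groups with $l$ items each. Like the k-means method, it alternates two improvement steps and stops quickly in experiments. We study its number of iterations when the entries lie in $[0,1]$ and are perturbed by independent Gaussians of standard deviation $\sigma\le1$. Let $n$ be the total number of users, items and groups. For two groups, any $l$ and the worst initialization, we prove an expected bound of $n^{O(1)}/\sigma$, although unperturbed inputs can need exponentially many iterations. For every $k$ we prove the bound $n^{O(k\log^2 n)}/\sigma$. We then show that exponential dependence on a power of $k$ is unavoidable. There are matrices with $n$, $l$ and $1/\sigma$ polynomial in $k$ on which, with high probability, some initialization depending on the noise leads to $2^{\Omega(\sqrt k)}$ iterations. Thus k-max, unlike k-means, does not have polynomial smoothed complexity over all initializations.

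Additional Key Words and Phrases: group utility maximization, catalog segmentation, k-max algorithm, smoothed analysis, local search

## 1 INTRODUCTION

Many summaries of large datasets are computed by alternating optimization: assign each record to its best representative, recompute the representatives, and repeat. Each iteration is cheap, so the cost of such a method depends on how many iterations it makes.

### 1.1 Motivation

In *Group Utility Maximization (GUM)* [18], users are partitioned into $k$ groups, each group receives $l$ items, and the total utility of users for their groups' items is maximized. Wang et al. give a greedy algorithm that enumerates itemsets, and an alternating algorithm, k-max, for inputs on which enumeration is too expensive.

Their case for k-max rests on fast convergence, and they report at most 29 iterations on matrices with up to two million users. Their bound on the number of iterations, however, is inversely proportional to a stopping threshold $\theta$, and the experiments use $\theta=0$.

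For k-means, smoothed analysis [16] closed a similar gap. That method is exponential in the worst case [17], but polynomial after a small random perturbation, whatever the initialization [2]. We ask whether the same holds for k-max. The first difficulty is that noise does not remove near-ties.

**Example 1.** Let there be $M$ items with utilities in $[0,1]$, and let $l=M/2$. By the pigeonhole principle, every user has two itemsets whose utilities differ by $2^{-\Omega(M)}$. This remains true after perturbation. We therefore have to study long sequences of moves instead of single moves. □

### 1.2 Contributions

All results concern $\theta=0$ and the longest run over all initializations.

1. (Section 4) For $k=2$ and every $l$, the expected number of iterations is $n^{O(1)}/\sigma$ (Theorem 1). The proof reconstructs a slow run from the real values of its small gains. Its union bound then pays for the dimension spanned by the moves instead of their number.
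2. (Section 5) For all $k$ and $l$, the expectation is at most $n^{O(k\log^2n)}/\sigma$ (Theorem 2). This is quasi-polynomial for polylogarithmic $k$.
3. (Section 6) For suitable matrices with $n$, $l$ and $1/\sigma$ polynomial in $k$, the longest run has $2^{\Omega(\sqrt k)}$ iterations with high probability (Theorem 3). The initialization is chosen after the noise. Every subsequent step is a unique best response.

## 2 RELATED WORK

*Segmentation.* GUM is the catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan [11] with real utilities. Two groups form its basic case [9, 15]. That literature mainly concerns approximation. We know of no earlier smoothed analysis of k-max.

*Smoothed local search.* For Max-Cut, the FLIP method has smoothed bounds that are quasi-polynomial on general graphs [8, 10] and polynomial on complete graphs [1, 5]. For swaps under a cardinality constraint, a quasi-polynomial bound is known on complete graphs [7]. These results do not cover k-max, where the interactions are bipartite and items are exchanged under a cardinality constraint.

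We take from [1, 10] the use of windows of moves and of the rank of their gains. Section 5 adapts this method, together with the cycle sums of [5, 6]. Reconstruction from partial information about the noise also appears in the witness argument of Moitra and O'Donnell [14].

*Smoothed lower bounds.* Michel and Scott [13] use Lueker's theorem on random subset sums [12] to build exponentially precise quantities out of noise. They obtain long executions of 3-FLIP under a specially chosen pivot rule. Section 6 borrows this use of subset sums, but k-max leaves no pivot rule to choose. Our Lemma 8 is a second-moment argument of the kind used for multidimensional subset sums [4].

## 3 PROBLEM STATEMENT

### 3.1 Definitions

The matrix $\mathcal D=(r_{ic})$ has rows $r_i$ for $N$ users and columns $r^c$ for $M$ items. Put $n=N+M+k$ and assume $k\ge2$. The *utility* of user $i$ for an itemset $X$ is $\sum_{c\in X}r_{ic}$. The *score* of item $c$ in a group $D$ is $\sum_{i\in D}r_{ic}$.

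**Definition 1 (k-max [18]).** Start from distinct $l$-itemsets $X_1,\dots,X_k$ and repeat two steps.

- **Assignment.** Put each user in a group $D_j$ whose itemset gives it the largest utility. A user whose current group is optimal stays.
- **Update.** Replace each $X_j$ by $l$ items of largest score in $D_j$. An itemset that is already optimal is kept.

Stop when no user moves.

**Definition 2 (Smoothed model).** Let $\mathcal D=\bar{\mathcal D}+\sigma G$, where $\bar{\mathcal D}\in[0,1]^{N\times M}$ is arbitrary, $0<\sigma\le1$, and $G$ has independent standard normal entries. Let $T(\mathcal D)$ be the largest number of iterations over all initializations.

Adding a constant to all entries, or scaling them by a positive number, does not affect a run. Almost surely no nonzero integer combination of the entries vanishes, and we assume this for perturbed matrices.

Let $F_t$ be the total utility after iteration $t$. A *window* is a sequence of consecutive iterations, excluding the first of the run, in each of which some user moves. It is *$\varepsilon$-slow* if it increases $F$ by at most $\varepsilon$. In that case every user move gains at most $\varepsilon$. Also, an item entering $X_j$ outscores any item leaving in the same update by at most $\varepsilon$.

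### 3.2 Properties

Some perturbation is necessary even for two groups.

**Proposition 1.** *Without noise, k-max with $k=2$ can take $2^{\Omega(n)}$ iterations.*

*Proof.* By [13, Theorem 1.2], there are weighted graphs on $d$ vertices with a cut from which FLIP has a unique execution, of length $2^{\Omega(d)}$. Let $W$ be the weight matrix and $A=\delta I-W$, with $\delta>0$ small. Along this execution, one flip maps the cut $z\in\{\pm1\}^d$ to $\operatorname{sign}(Az)$.

Take users $(u,\alpha)$ and items $(v,\beta)$, where $u,v$ are vertices and $\alpha,\beta=\pm1$. Give them utilities $\alpha\beta A_{uv}$ and let $l=d$. Start with $X_1=\{(v,z_v)\}$ and its complement $X_2$. Each Assignment and each Update then applies $z\mapsto\operatorname{sign}(Az)$ once. □

The next two lemmas are standard; compare [1, 10].

**Lemma 1.** *Any $e$ linearly independent integer linear forms in the entries of $\mathcal D$ have joint density at most $\sigma^{-e}$.*

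*Proof.* Choose $e$ entries on which the coefficient matrix is nonsingular, and condition on the others. The determinant has absolute value at least one. □

**Lemma 2.** *Let $\Gamma\ge1$. Suppose that, for every $\varepsilon>0$, the probability that some run has an $\varepsilon$-slow window of length $T_0$ is at most $\Gamma\varepsilon/\sigma$. Then $\mathbb E\,T\le n^{O(1)}T_0\Gamma/\sigma$.*

*Proof.* The partition determines $F_t$, which increases whenever a user moves. Hence $T\le k^N+1$. With probability $1-O(k^{-N})$, all entries have absolute value at most $n^2$, so $|F_t|\le n^4$. Then $T\ge mT_0+2$ implies a $(2n^4/m)$-slow window of length $T_0$. Sum the resulting tail bounds over $m\le k^N$. □

Every user gain is one of at most $NM^{2l}$ integer forms. Taking $T_0=1$ gives $\mathbb E\,T\le n^{O(l)}/\sigma$, so the question concerns growing $l$.

## 4 TWO GROUPS

**Theorem 1.** *There is an absolute constant $C$ such that $\mathbb E\,T(\mathcal D)\le n^C/\sigma$ for $k=2$ and every $l$.*

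We first find a window whose moves impose at least as many independent conditions on $\mathcal D$ as it has participants. We then show that a window imposing $e$ conditions can be recovered from $O(e\log n)$ bits and $e$ small real numbers. Integrating over those numbers bounds its probability.

The main obstacle is the influence of the users and items that do not move. Their positions are arbitrary and cost too many bits to describe. Sections 4.2 and 4.3 deal with this.

### 4.1 Traces and Their Rank

In a window both groups are nonempty. Indeed, $F_1$ is at least the utility of the best single itemset [18, Theorem 5], and $F_t>F_1$.

Fix a window. A user is *active* if it changes group, and an item is active if it enters or leaves an itemset. Let $P$ and $Q$ be the active users and items, and put $s=|P|+|Q|$. The *trace* of the window records $P$, $Q$, their initial positions, and their moves, with iterations numbered from the start of the window.

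Let $y_t$ be $\mathbf 1_{X_1}-\mathbf 1_{X_2}$ before iteration $t$, with the coordinates outside $Q$ set to zero. Let $x_t\in\{0,1\}^N$ indicate $D_1\cap P$ after iteration $t$. The $x_t$ are distinct. So are the $y_t$, because $y_t$ determines $x_t$ within the window.

There are *offsets* $a_i,b_c$, constant during the window, such that:

- user $i\in P$ prefers group 1 by $a_i+\langle r_i,y_t\rangle$;
- item $c\in Q$ has score $b_c+\langle r^c,x_t\rangle$ in group 1 and $-b_c-\langle r^c,x_t-\mathbf 1\rangle$ in group 2.

Regard $\mathcal D$ and $b$ as variables. Each score difference is then, up to sign, a form

$$\psi(c,c',u)=b_c-b_{c'}+\langle r^c-r^{c'},u\rangle,\qquad u\in\{0,\pm1\}^N.$$

A trace has two kinds of *generators*.

- A *swap generator* is the score of an entering item minus that of a leaving item. We take one for every such pair in every update of a group.
- A *user generator* is $\langle r_i,y_t-y^i\rangle$, where $i$ moves in iteration $t$ and $y^i$ is the vector $y$ at its first move.

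Let $W$ be the span of the generators. The item pairs of the swap generators form the *swap graph* on $Q$. Let $\nu$ be the number of edges in a spanning forest of this graph. The *excess* $e=\dim W-\nu$ is the dimension of the subspace of $W$ that does not involve $b$.

Put $q=8\cdot3^{32}$ and $T_0=q^{\lceil\log_2n\rceil}=n^{O(1)}$.

**Lemma 3.** *Every window of length $T_0$ contains a window with $e\ge s$.*

*Proof.* Split the window into $q$ equal parts. If some part has at most half as many active elements, pass to that part and repeat. Since $1\le s<n$, we reach a window in which each of the $q$ parts has more than $s/2$ active elements. At least $s/4$ elements are then active in at least $q/4$ parts each.

A $d$-dimensional affine space contains at most $3^d$ vectors with entries in $\{0,\pm1\}$. Suppose at least $s/8$ of these elements are users. Each moves at $q/4$ distinct vectors $y_t$, so its generators span at least 32 dimensions. Different users involve different rows, so $\dim W\ge2s$.

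Otherwise at least $s/8$ are items. Each such item $c$ has swap generators with at least $q/8$ distinct vectors $u$. Choose 32 whose restrictions to the variables $(b_c,r^c)$ are independent. Order the items randomly, and keep a generator chosen for $c$ if its other item precedes $c$. The kept generators form a block triangular system and are independent. Their expected number is at least $2s$.

In both cases $e\ge2s-\nu\ge s$. □

### 4.2 Locating a User's Threshold

Consider a guessing game with a hidden vector $r\in\mathbb R^M$ and a hidden number $\vartheta$. Let $L_0=\{0\}$. At stage $j\ge1$, the player receives a vector $v_j\in\{-2,\dots,2\}^M\setminus L_{j-1}$ and the value $\langle r,v_j\rangle$. Put

$$L_j=L_{j-1}+\mathbb Rv_j,\qquad S_j=\{\langle r,z\rangle:z\in L_j\cap\{-2,\dots,2\}^M\}.$$

Assume that $\vartheta$ lies in no $S_j$. At each stage $j\ge0$, the player must name the component $I_j$ of $\mathbb R\setminus S_j$ containing $\vartheta$.

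**Lemma 4.** *There is a randomized strategy that, for every instance and every $d$, is correct in all stages $0,\dots,d$ with probability at least $n^{-O(d+1)}$.*

*Proof.* Let $\Lambda_j=L_j\cap\mathbb Z^M$ and $B_j=5n-4j>n$. Define

$$\omega_B(z)=\prod_c\max(B-|z_c|,0),\qquad \Phi(\Lambda,B,w)=\sum_{z\in\Lambda:\ 0\le\langle r,z\rangle<w}\omega_B(z),$$

where $w=\infty$ is allowed. Put $\Phi_j(I)=\Phi(\Lambda_j,B_j,|I|)$, which the player can compute at stage $j$. At stage 0 the player guesses uniformly between the two half-lines. At stage $j$ it chooses a component $I\subseteq I_{j-1}$ with probability proportional to $\Phi_j(I)$.

Write $B=B_{j-1}$ and $w=|I_{j-1}|$. We claim that

$$\sum_{I\subseteq I_{j-1}}\Phi_j(I)\le3\,\Phi(\Lambda_j,B,w).\tag{1}$$

The two outermost components each contribute at most $\Phi(\Lambda_j,B,w)$. For any other component $I$, let $\langle r,z_I\rangle$ be its left endpoint. Let $\langle r,z_0\rangle$ be the first point of $S_j$ inside $I_{j-1}$. Here $z_I,z_0\in\Lambda_j\cap\{-2,\dots,2\}^M$. The translations $z\mapsto z+z_I-z_0$ send the terms for different $I$ to disjoint subintervals of $[0,w)$. Moreover, $\omega_B(z+z_I-z_0)\ge\omega_{B-4}(z)$. This proves (1).

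Let $\mu_j$ count the cosets of $\Lambda_{j-1}$ in $\Lambda_j$ that meet $(-B,B)^M$. We next show

$$\Phi(\Lambda_j,B,w)\le4\mu_j\,\Phi(\Lambda_{j-1},B,w),\tag{2}$$

an elementary analogue of the bound on the Gaussian mass of a lattice coset [3]. The weight $\omega_B(z)$ counts pairs $p,p'\in[B]^M$ with $p-p'=z$. Classify the points $p$ by their coset modulo $\Lambda_{j-1}$ and by $\lfloor\langle r,p\rangle/w\rfloor$. The class sizes $m_\kappa$ satisfy $\sum m_\kappa^2\le2\Phi(\Lambda_{j-1},B,w)$.

Suppose $p-p'$ lies in a fixed coset and $0\le\langle r,p-p'\rangle<w$. Then the class of $p$ is one of two fixed translates of the class of $p'$. By Cauchy–Schwarz there are at most $2\sum m_\kappa^2$ such pairs. This proves (2).

The cosets lie in parallel hyperplanes of $L_j$, with spacing $\delta_j=\det\Lambda_j/\det\Lambda_{j-1}\le\|v_j\|\le2\sqrt n$. Hence $\mu_j\le12n^{3/2}/\delta_j$. Also $\prod_j\delta_j=\det\Lambda_d\ge1$. By (1) and (2), the success probability is at least

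$$\frac12\prod_{j=1}^d\frac{\Phi_j(I_j)}{12\mu_j\Phi_{j-1}(I_{j-1})}\ \ge\ \frac{(B_d/B_0)^M}{2\,(144n^{3/2})^d}\ \ge\ n^{-O(d+1)}.\qquad\square$$

### 4.3 Pinning the Item Offsets

Items are compared with one another, so we treat their offsets jointly. We move $b$ to a point determined by the matrix.

After an update, consider the score of an item in $X_j\cap Q$ minus that of an item in $Q\setminus X_j$. Call this form a *test* if it lies in $W$. Every swap generator is a test. The two items of a test lie in the same component of the swap graph.

A *pinned trace* $\tau$ consists of a trace, a vector $\pi\in[n]^Q$, and $\nu$ tests, called *pins*, whose item pairs form a spanning tree on each component. Let $b^*(\mathcal D)$ be the unique $b$ that makes all pins zero and vanishes at the first item of each component. It is an integer linear function of $\mathcal D$.

Let $E_\tau$ be the set of matrices with the following properties.

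- **(E1)** For some numbers $a_i$, every $a_i+\langle r_i,y_t\rangle$ is nonzero, and its sign gives the group of $i$ after iteration $t$.
- **(E2)** Every test is positive at $b^*+\delta\pi$ for all sufficiently small $\delta>0$.
- **(E3)** Every generator has absolute value at most $n\varepsilon$ at $b^*$.

**Lemma 5.** *If $\mathcal D$ has an $\varepsilon$-slow window, then $\mathcal D\in E_\tau$ for some pinned trace $\tau$ extending the trace of that window.*

*Proof.* The true offsets $a_i$ give (E1), and user generators are at most $2\varepsilon$ in absolute value.

Shift the true $b$ on each component so that it vanishes at the first item. This changes no test. At $b$ all tests are positive, and the swap generators sum to at most $n\varepsilon$.

The normalized vectors at which all tests are nonnegative form a nonempty polyhedron containing no line. The sum of the swap generators is nonnegative on it, and so attains its minimum at a vertex $b^*$. Take $\nu$ tests defining this vertex as pins. Then (E3) holds.

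Finally, let $\pi$ rank the coordinates of $b-b^*$. A test that vanishes at $b^*$ increases in direction $b-b^*$. It depends on $b$ through a difference of two coordinates, so it also increases in direction $\pi$. This gives (E2). □

### 4.4 Reconstructing a Trace

**Lemma 6.** *For $e\ge1$, summing over pinned traces of length at most $T_0$ with excess $e$ and $s\le e$,*

$$\sum_\tau\Pr[E_\tau]\le\big(n^{O(1)}\varepsilon/\sigma\big)^e.$$

*Proof.* We associate with each $\tau$ a linear map and a short advice string. Neither depends on the matrix.

**A basis of $W$.** Process the generators in chronological order. Maintain a subspace $K\subseteq W$, initially zero. All pins are initially *hidden*, and the hidden pins will always be independent modulo $K$. Skip any generator in $K$. For a generator $\chi\notin K$ there are two cases.

1. The hidden pins are independent modulo $K+\mathbb R\chi$. Call $\chi$ *measured* and add it to $K$.
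2. Otherwise $K+\mathbb R\chi$ contains a vector $z=\sum_{p\in C}\lambda_pp$, where $C$ is a nonempty set of hidden pins and all $\lambda_p\ne0$. *Reveal* the pins of $C$ and add them to $K$. Since $z$ was not in $K$, the enlarged space contains $\chi$.

Both cases preserve the invariant. At the end $K=W$, so no pin is hidden. Thus the pins and the measured generators form a basis of $W$, and exactly $e$ generators are measured.

Let $A_\tau(\mathcal D)\in\mathbb R^e$ list their values at $b=b^*(\mathcal D)$. These are integer forms in $\mathcal D$, and they are independent. Indeed, suppose a form in $W$ vanishes after this substitution. Subtract the combination of pins with the same $b$-part. The remainder does not involve $b$ and vanishes identically, so the form lies in the span of the pins.

**The cost of revealing pins.** For an edge $\{c,c'\}$ of the pin forest, let

$$U_{cc'}=\{\lambda(b_c-b_{c'})+\langle r^c-r^{c'},v\rangle:\lambda\in\mathbb R,\ v\in\mathbb R^N\}.$$

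These spaces are independent because the edges form a forest. Let $U_C$ be their sum over the edges of $C$, and put $d_C=\dim(W\cap U_C)$. The sets $C$ are disjoint, so

$$\sum_Cd_C\le\dim W\le2e.\tag{3}$$

In case 2, $z$ lies in $(K+\mathbb R\chi)\cap U_C$, which has dimension at most $d_C$. On the edge of a pin $\pm\psi(c,c',u)$, its coordinates are $(\lambda,\lambda u)$ with $\lambda\ne0$. Their signs determine $u$.

There are at most $n^2$ coordinates, and they take at most $(2n^2+1)^{d_C}$ sign patterns on this space. Given $K$, $\chi$ and the edges of $C$, the revealed pins can therefore be specified with $O(d_C\log n)$ bits.

**The advice.** Let $L^i(t)$ be the span of the vectors $y_{t'}-y^i$ over the moves of user $i$ at times $t'\le t$. The final dimensions of these spaces sum to at most $e$. The advice contains:

- the length of the trace, $P$, $Q$, their initial positions, the pin forest and $\pi$;
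- for each user, the time of its first move and the times at which $L^i$ grows;
- for each generator that is not skipped, its time, its user or its group and item pair, and its case;
- in case 2, the edges of $C$ and the bits specifying their pins.

At most $2e$ generators are not skipped. By (3), the advice has $O(e\log n)$ bits.

**Decoding.** Suppose we are given the advice of $\tau$ and $w=A_\tau(\mathcal D)$ for some unknown $\mathcal D\in E_\tau$. We reconstruct $\tau$ chronologically, maintaining $K$ and the values of its forms at $(\mathcal D,b^*)$.

At the start of a step, the relevant vector $y_t$ or $x_t$ is known. The advice therefore identifies the generators of that step that are not skipped, and we process them. Measured generators take their values from $w$, and revealed pins have value zero. Now $K$ contains every generator up to and including this step.

Consider an Assignment step. The advice gives the first move of user $i$. Afterwards, the user stays whenever $y_t-y^i\notin L^i(t)$. Otherwise its group is decided by comparing $\langle r_i,y_t-y^i\rangle$ with

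$$\vartheta_i=-a_i-\langle r_i,y^i\rangle.$$

We know $r_i$ on $L^i(t)$, and make these comparisons by playing the game of Lemma 4 for each user. Since (E1) is an open condition on $a_i$, we may assume that $\vartheta_i$ avoids the sets $S_j$. All guesses of all users are correct with probability at least $n^{-O(e)}$.

Consider the Update of group $j$, with $u=x_t$ or $u=x_t-\mathbf 1$ as appropriate. Call $c,c'\in Q$ equivalent if $\psi(c,c',u)\in K$. All items that move lie in one class, so every class keeps its number of members in $X_j$. Within a class we know all score differences at $b^*+\delta\pi$. By (E2), the chosen members are those with the largest scores. This determines the update.

Thus the decoder outputs $\tau$ with probability at least $n^{-O(e)}$. There are $n^{O(e)}$ advice strings, so each $w$ belongs to at most $n^{O(e)}$ of the sets $A_\tau(E_\tau)$. By (E3), these sets lie in $[-n\varepsilon,n\varepsilon]^e$. Lemma 1 gives

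$$\sum_\tau\Pr[E_\tau]\le\sigma^{-e}\sum_\tau\operatorname{vol}A_\tau(E_\tau)\le\sigma^{-e}n^{O(e)}(2n\varepsilon)^e.\qquad\square$$

*Proof of Theorem 1.* By Lemmas 3, 5 and 6, an $\varepsilon$-slow window of length $T_0$ exists with probability at most $\min\{1,\sum_{e\ge1}(n^{O(1)}\varepsilon/\sigma)^e\}\le n^{O(1)}\varepsilon/\sigma$. Apply Lemma 2. □

## 5 ANY NUMBER OF GROUPS

**Theorem 2.** *For all $k$ and $l$, $\mathbb E\,T(\mathcal D)\le n^{O(k\log^2n)}/\sigma$.*

*Proof.* Choose $T_0=2^h\in[2kn,4kn)$ and put $\eta=1/(18kh^2)$. For a window, define the following counts.

| Symbol | Number of |
|---|---|
| $A$ | user moves |
| $A_j$ | user moves into or out of group $j$ |
| $B$ | entries and exits of items |
| $u$ | users that move at least $k$ times |
| $v_j$ | items whose membership in $X_j$ changes at least twice |

We claim that, except with probability $n^{O(1/\eta)}\varepsilon/\sigma$, every $\varepsilon$-slow window of length at most $T_0$ satisfies

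$$u\le\eta(A+B)\qquad\text{and}\qquad v_j\le2A_j\quad\text{for all }j.\tag{4}$$

A user that moves $k$ times traverses a cycle of groups. Summing its gains along the cycle cancels the initial itemsets. The sum is an integer form in its row, determined by the list of moves, and its value lies in $(0,\varepsilon]$. If $u>\eta(A+B)$, there are $n^{O(u/\eta)}$ possible lists. By Lemma 1, each occurs with probability at most $(\varepsilon/\sigma)^u$. Sum over $u\ge1$.

Now suppose $v_j>2A_j$. All items that move in the update of $X_j$ at iteration $t$ have scores within $\varepsilon$ of a common number $\tau_t$. For each of the $v_j$ items $c$, choose two consecutive changes, at iterations $t<t'$. If $x_t$ denotes the indicator of $D_j$, then

$$|\langle r^c,x_{t'}-x_t\rangle-(\tau_{t'}-\tau_t)|\le2\varepsilon.$$

Here $x_t\ne x_{t'}$, because a nonempty group determines its itemset.

Regard $c$ as an edge between $t$ and $t'$. This multigraph has $v_j$ edges and at most $A_j$ vertices, so it has more than $v_j/2$ fundamental cycles. Signed summation along each cycle cancels the $\tau_t$ and gives an integer form of absolute value at most $2n\varepsilon$. These forms are independent, since each uses the column of its own non-tree edge. They are determined by the $A_j$ user moves and the triples $(c,t,t')$, for which there are $n^{O(v_j)}$ choices. Lemma 1 and a sum over $v_j$ complete the claim.

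Assume (4) throughout, and consider an $\varepsilon$-slow window of length $T_0$. Divide each user's moves into consecutive blocks of $k$. Divide the changes of each item in each group into consecutive pairs. Assign every block and pair to the smallest dyadic subwindow containing it.

A subwindow receives at most one block per user, and at most one pair per item and group, since they must straddle its midpoint. Sum (4) over the $h$ dyadic levels and use $\sum_jA_j=2A$. This gives

$$\frac{B-kM}2\le4hA,\qquad \frac Ak-N\le\eta h(A+B)\le\frac A{2k}+M.$$

Hence $A<2kn\le T_0$, although every iteration moves a user. So no such window exists, and Lemma 2 applies. □

## 6 A LOWER BOUND FOR MANY GROUPS

**Theorem 3.** *There is a constant $C$ with the following property. For every sufficiently large $k$, there are $N,M,l\le k^C$ and $\bar{\mathcal D}\in[0,1]^{N\times M}$ such that, for every $0<\sigma\le k^{-C}$,*

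$$\Pr\Big[T(\mathcal D)\ge2^{\lfloor\sqrt{k/12}\rfloor}\Big]\ge1-O(k^{-1/2}).$$

We first describe a long process in which groups pass users to one another. We then build a mean matrix in which every step of this process is an exact tie. Finally, we choose the initial itemsets so that the noise breaks all these ties in the forward direction.

Throughout, put $w=\lfloor\sqrt{k/12}\rfloor$, $p=4w$ and $m=3p+1$.

### 6.1 The Routing Process

There are $w$ *teams*, each with users numbered $1,\dots,m$. Team $b$ has a *trunk*, which is a directed path of $p$ groups. For $b<w$ it also has two *branches* of $p$ groups each, leading from the end of the trunk back to its beginning. These paths form its *route*.

The first groups of the two branches of team $b$ are identified with the second and third groups of the trunk of team $b+1$. Call these groups *junctions*. All other groups on routes are *ordinary* and serve one team. In total there are fewer than $k$ of these *working groups*.

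Label the groups on each team's route with numbers in $[3p]$. The labels are distinct, except that the first groups of the two branches share a label. Label $i$ specifies an order of the team: user $i$ first, then the others in increasing order.

Each working group has a cyclic program of instructions.

- An *arrival* of a team *requests* its users one at a time, in the order of the group's label.
- A *departure* *offers* them one at a time, in the order of the next group's label. At the end of trunk $w$, use a label that does not occur on that trunk.
- The first instruction of an arrival or departure has *level* 0. The others have level 1.

An ordinary group performs an arrival and then a departure. A junction performs the arrival of team $b+1$, the arrival of team $b$, the departure of team $b+1$, and the departure of team $b$.

Let $D_{j,s}$ be the set of users that group $j$ holds before instruction $s$. For fixed $j$ these sets are distinct. For a junction this is immediate. For an ordinary group it holds because every order ends with user $m$.

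Initially each team fills the first group of its trunk, and all other groups are empty. In a *round*, every user that is offered by its group and requested by another group at the same level moves there. Both groups advance to their next instruction.

**Lemma 7.** *In every round, an offered user has no request at a higher level. It has at most one request at the same level, and that request comes from a next group on its route. The process lasts at least $2^w$ rounds.*

*Proof.* Inductively, each team either lies in one group or is split between consecutive groups that are at matching instructions. A split team has one offered user, at level 1. Only the receiving group requests a member of that team at level 1.

If a team lies in one group, all current instructions concerning it have level 0. By the labeling, only a next group can request its offered user. At most one of its two branches does so, since a junction requests team $b$ only while holding team $b+1$. This proves the first two assertions and preserves the invariant.

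Suppose no user can move. Then no team is split. An ordinary group without its team requests that team, so no team is being offered toward an ordinary group. In particular, no junction is offering its lower team. A junction without its upper team is therefore empty and requests that team. It follows that teams are offered only at the ends of their own trunks.

Thus every team is either at the end of its trunk or waiting in a junction for the team below. Team 1 must be at the end of its trunk. If team $b$ is there, then team $b+1$ cannot be waiting, since a move would be possible. Hence team $w$ has completed its trunk.

Each passage of team $b+1$ through its trunk requires two arrivals of team $b$ from the end of trunk $b$. Team 1 has therefore completed its trunk at least $2^{w-1}$ times, and each passage takes more than one round. □

### 6.2 The Mean Matrix

Put $K=100m^2$ and $H=w^5$. Let $l$ be a sufficiently large fixed power of $w$. We describe the matrix before rescaling it to $[0,1]$. Unspecified entries are zero.

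**Parking.** Each remaining group is a *parking group*. It has $l$ items of its own and an *anchor* user who values each at $5K$. Team users value every parking item at $-1$.

**Guards.** Each working group has $l-1$ *slots*, with $H$ *guard* users per slot. A guard values its own *private item* at $4K$, and each item of the first parking group at $K/l$.

**Program items.** One slot of group $j$ is assigned to each instruction $s$. The other slots are *tuning slots*. Every guard in the slot of $s$ has its own copy of a *program item* for $s$. A team user values each copy at:

- the level of $s$, if $s$ names that user;
- $3m$, if the user is any other member of $D_{j,s}$;
- $-3m$ otherwise.

Define $V_{j,s}$ to be zero when $D_{j,s}$ is empty. Along the program, let it increase by the level of each request and decrease by the level of each offer. This is consistent around the cycle, and $0\le V_{j,s}\le2m$.

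A guard values its program item at $2K+V_{j,s}$ minus the total value of that item to $D_{j,s}$. With this guard present and team members $D$, the mean score of the item is

$$\begin{cases}2K+V_{j,s}&\text{if }D=D_{j,s},\\ 2K+V_{j,s+1}&\text{if }D=D_{j,s+1},\\ \text{at most }2K-1&\text{otherwise.}\end{cases}\tag{5}$$

**Initialization.** Select one guard in each slot, and call its items selected as well. A working group starts with its $l-1$ selected private items and the selected program item of its initial instruction. A parking group starts with its own items.

We check the mean utilities in any state of the routing process. A selected guard gets at least $4K$ in its working group and at most $K$ elsewhere. An unselected guard gets $K$ in the first parking group and zero elsewhere. Anchors prefer their own groups. So these users take their intended places and never move, and the parking itemsets never change.

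In a working group, its selected private items have score $4K$. Its selected program items have scores within $14m^2$ of $2K$, and every other item has score at most $K$. The group therefore keeps its private items and takes its best selected program item.

By (5) and Lemma 7, every decision agrees with the routing process by a margin of at least 1, apart from two kinds of ties.

- **(T1)** With team members $D_{j,s+1}$, the program item of $s+1$ must beat that of $s$.
- **(T2)** A user offered by $j$, and requested at the same level by a next group $j'$, must prefer $j'$.

With probability $1-O(1/w)$, all entries of $G$ have absolute value at most $n$. If $\sigma\le1/(4n^2)$, the noise then preserves every comparison of margin 1. It remains to select guards that resolve (T1) and (T2) correctly. These conditions depend on $G$ but not on $\sigma$.

### 6.3 Selecting the Guards

**Lemma 8.** *Let $Y_{c,q}\in\mathbb R^d$, for finitely many $c$ and $q\in[H]$, be independent centered Gaussian vectors with covariance $\Sigma_c$. Suppose $\sum_c\Sigma_c=I$ and $\operatorname{tr}\Sigma_c\le1/(2w)$ for all $c$. Fix $z$ with $\|z\|\le1$. With probability $1-O(wd/H)$, some choice $(q_c)$ satisfies*

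$$\Big\|\sum_cY_{c,q_c}-z\Big\|\le3\sqrt{wd}\,\exp(-w).$$

*Proof.* Put $\delta=\exp(-w)$ and $\rho=\sqrt{1-\delta^2}$. Let $\varphi_\delta$ be the density of $N(0,\delta^2I)$. For a choice $\mathbf q$ with sum $Y_{\mathbf q}$, define

$$Z_{\mathbf q}=\varphi_\delta(z-\rho Y_{\mathbf q})/\varphi_1(z).$$

Its mean is 1. If two choices agree exactly on the index set $J$, put $A=\rho^2\sum_{c\in J}\Sigma_c$. The formula for a joint Gaussian density gives

$$\mathbb E\,Z_{\mathbf q}Z_{\mathbf q'}=\det(I-A^2)^{-1/2}\exp\!\big(z^{\top}A(I+A)^{-1}z\big)\le\exp\Big(2w\sum_{c\in J}\operatorname{tr}\Sigma_c\Big).$$

Here we used $-\frac12\ln(1-\rho^2x)\le wx$ for $x\in[0,1]$, which follows from convexity.

For two uniformly random choices, each $c$ belongs to $J$ independently with probability $1/H$. The average of the $Z_{\mathbf q}$ therefore has second moment at most

$$\prod_c\Big(1+\frac{4w\operatorname{tr}\Sigma_c}H\Big)\le\exp(4wd/H).$$

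By Chebyshev's inequality, some $Z_{\mathbf q}$ is at least $1/2$ with the stated probability. For this choice, $\|z-\rho Y_{\mathbf q}\|^2\le5wd\delta^2$, which implies the bound. □

*Proof of Theorem 3.* We select the program items first and the tuning guards second.

**Program items.** For each user $i$ and group $j$ on its route, use a common copy index for the instruction requesting $i$ and the instruction offering $i$. Let $\xi^{\rm in}_{ij}$ and $\xi^{\rm out}_{ij}$ be the entries of $G$ for user $i$ on the two selected items. Put

$$\omega_{ij}=\xi^{\rm out}_{ij}-\xi^{\rm in}_{ij}.$$

Each $\omega_{ij}$ can be chosen from $H$ candidates with distribution $N(0,2)$, and all candidates are independent. We seek a selection such that, with $\gamma=2^{-w}/(4p^2)$,

$$\sum_i\omega_{ij}\ge\frac\gamma2\quad\text{for each working group }j,\qquad \sum_{j\in O}\omega_{ij}\le-\frac\gamma2\quad\text{for each directed cycle }O\text{ of the route of }i.\tag{6}$$

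Define targets using $E_b=(2p+1)(2^b-1)\gamma$. At an ordinary group, put $\Omega_{ij}=\gamma$. At a junction of teams $b$ and $b+1$, put $\Omega_{ij}=\gamma-E_b$ for team $b$ and $\Omega_{ij}=\gamma+E_b$ for team $b+1$.

Every group has target sum at least $m\gamma$. A cycle of team $b$ consists of its trunk and one branch, so its target sum is

$$2p\gamma+2E_{b-1}-E_b=-\gamma.$$

Each trunk or branch, together with its team, gives an $m\times p$ array. It suffices to match all row and column sums of $\Omega$ in every array to within $\gamma/4$.

Project such an array orthogonally onto the span of its row and column indicators. This space has dimension $m+p-1$. The diagonal entries of the projection are at most $1/m+1/p\le1/(2w)$, and the target array has norm at most 1. Lemma 8 applies to the projections of the individual entries $\omega_{ij}/\sqrt2$. It matches the sums to within $w^{O(1)}\exp(-w)<\gamma/4$. Over all arrays, the failure probability is $O(w^3/H)$.

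**Offsets that break the ties.** Let $x_{j,s}$ be the total noise, in units of $\sigma$, that the selected guards of $j$ contribute to the score of the selected program item of $s$. Let $y_{ij}$ be the noise that their private items contribute to the utility of user $i$. For the moment, treat these numbers as free parameters.

The margin in (T1) is $x_{j,s+1}-x_{j,s}$ plus a term that is already fixed. Around the program of $j$, these margins sum to $\sum_i\omega_{ij}$, since everything else telescopes. The program has at most $4m$ instructions. By (6), we can choose the $x_{j,s}$ so that all margins are equal and at least $\gamma/(8m)$.

For (T2), fix $i$ and write $\pi_j=y_{ij}+\xi^{\rm in}_{ij}$. The margin on the edge $j\to j'$ is $\pi_{j'}-\pi_j-\omega_{ij}$. Give this edge weight $\omega_{ij}+\gamma/(4p)$. By (6), no cycle has positive weight. Let $\pi_j$ be the maximum weight of a walk ending at $j$. Every margin is then at least $\gamma/(4p)\ge\gamma/(8m)$.

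Any offsets within $\gamma/(24m)$ of these ideal values resolve all ties correctly.

**Tuning guards.** Condition on the entries of $G$ whose row belongs to a team user or an instruction-slot guard. This fixes the selections made so far. The ideal offsets, and the contributions of the instruction slots to the actual offsets, use entries from a fixed set of size $w^{O(1)}$, independent of $l$. With probability $1-O(1/w)$, all these entries are at most $w$ in absolute value. The correction required from the tuning slots of each group is then a vector of dimension $d\le6m$ and norm $w^{O(1)}$, with exponent independent of $l$.

A tuning guard contributes its own noise on the selected program items, and the noise of the visiting team users on its private item. These contributions are independent standard Gaussian vectors in $\mathbb R^d$, unaffected by the conditioning.

A group has $l'\ge l-1-4m$ tuning slots. Divide the contributions and the required correction by $\sqrt{l'}$. When $l$ is a sufficiently large fixed power of $w$, Lemma 8 applies. It gives a selection with error $w^{O(1)}\exp(-w)<\gamma/(24m)$. Over all groups, the failure probability is $O(w^4/H)=O(1/w)$.

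With probability $1-O(1/w)$, k-max therefore follows the routing process, one round per iteration. Lemma 7 gives at least $2^w$ iterations. The matrix has polynomial size and its means lie in $[-5K,5K]$. Mapping this interval to $[0,1]$ changes the permitted $\sigma$ by a polynomial factor. □

## 7 CONCLUSION

Random perturbation gives a polynomial bound on the iterations of k-max for two groups, at every itemset size. It gives a quasi-polynomial bound for polylogarithmically many groups. When both $k$ and $l$ grow, no bound polynomial in $n$ and $1/\sigma$ holds over all initializations, which separates k-max from k-means.

The exponent in Theorem 1 is large, and we have not tried to reduce it. We do not know whether the bound is polynomial for each fixed $k\ge3$. Theorem 3 chooses the initial itemsets after seeing the noise, so it leaves open the behavior of the random and greedy initializations of [18].
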